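# Extension of Devroye–Lugosi inequalities to all metric divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of densities satisfies a Devroye–Lugosi inequality if some estimator has, under every true density, an expected error at most a constant times the error of the best approximation in the class, plus a remainder. Berlinet and Vajda asked how far such results carry over from total variation to metric φ-divergences. We prove that they carry over for every class and every metric divergence, with constants multiplied by a factor depending only on φ. The new remainder is the average of the total variation remainders over smaller sample sizes, so every rate $n^{-\gamma}$ with $0<\gamma<1$ is preserved. The estimator has to be changed, and ours is obtained nonconstructively. We also identify the divergences for which the averaging can be avoided at the cost of a constant factor in sample size. Finally, inequalities with vanishing remainder pass from one metric divergence to another, for all classes, if and only if the second is bounded by a multiple of the first.

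**AMS subject classification:** 62G07, 62B10, 62C20.

**Key Words:** Density estimation, Divergence error criteria, Oracle inequalities, Misspecified models, Rates of convergence.

## 1 Introduction and basic concepts

Let $X_1,\dots,X_n$ be i.i.d. with an unknown density $f$ on $\mathbb R^d$. An estimator $f_n$ is a measurable density-valued function of these observations. Errors are measured by φ-divergences

$$D(f,g)=\int g\,\phi(f/g),\tag{1}$$

where $\phi\ge0$ is convex and $\phi(1)=0$. We allow randomized estimators, since by convexity the randomization can be averaged out.

We call $D$ a *metric divergence* if $D^\pi$ is a finite metric for some $\pi>0$. Examples are the total variation $V(f,g)=\int|f-g|$ and the squared Hellinger distance $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The information divergence $K(f,g)=\int f\ln(f/g)$ is used only as a tool.

For a nonempty class $\mathcal F$ of densities put $D(f,\mathcal F)=\inf_{g\in\mathcal F}D(f,g)$. The class satisfies a *Devroye–Lugosi inequality for $D$*, with factor $\alpha\ge1$ and remainder $\varepsilon_n$, if some estimator achieves

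$$E_fD(f_n,f)\le\alpha\,D(f,\mathcal F)+\varepsilon_n\quad\text{for all densities }f.\tag{2}$$

Devroye and Lugosi (2001) established (2) with $D=V$ for many classes, starting from the Scheffé rule for selecting one of two densities.

Berlinet and Vajda (2008) extended the result for two densities to metric divergences in two ways. Their Theorem 1 keeps the Scheffé rule, but for Hellinger-type criteria it replaces the approximation error by its square root. Their Theorem 2 avoids this loss, but its remainder is an empirical divergence on a sub-σ-algebra and need not tend to zero. They left open the rates of convergence, and whether the applications to infinite classes survive the change of criterion. The next example shows that the estimator must change with the criterion.

**Example 1.** Let $f$ be uniform on $[0,1]$. Let $g_1$ equal $1+u$ and $1-u$ on the two halves of this interval, and let $g_2=(1-u/10)f+(u/10)\mathbf 1_{[1,2]}$. Then $V(f,g_1)=u$ and $V(f,g_2)=u/5$. A selection from $\{g_1,g_2\}$ satisfying (2) for $V$ with $\alpha=3$ and $\varepsilon_n\to0$ must therefore choose $g_2$ with probability at least $1/2-o(1)$. But $H^2(f,g_2)\ge u/10$, whereas $H^2(f,g_1)\le u^2$.

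Other work has treated individual criteria. Bousquet, Kane and Moran (2019) found the best factors for finite classes in total variation and asked about other φ-divergences. Birgé (2006), Baraud, Birgé and Sart (2017), Baraud (2021) and Compton and Li (2026) obtained inequalities for the Hellinger distance and some other losses. Their remainders are controlled by metric dimensions, Vapnik–Chervonenkis dimensions or empirical processes. These results require structural information about the class, and do not deduce one inequality from another.

The closest result for arbitrary classes is due to Ben-David, Bie, Kamath and Lechner (2023). Working within total variation, they showed that a learnable class need not satisfy (2) with vanishing remainder, and that robustness to removal of mass implies full robustness. Their reduction runs the estimator on all subsamples and then selects, which multiplies the sample size by a power of the inverse accuracy.

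Our main result needs no structural information and no extra observations. If (2) holds for $V$ at all sample sizes below $n$, then for every metric divergence $D$ there is an estimator with

$$E_fD(f_n^*,f)\le C_\phi\Big[\alpha\,D(f,\mathcal F)+\frac{2+\varepsilon_1+\dots+\varepsilon_{n-1}}n\Big]\quad\text{for all }f.\tag{3}$$

If $D$ is bounded by a multiple of $H^2$, the initial error may be measured by $H^2$ instead, so that the faster Hellinger remainders are inherited as well. The constant $C_\phi$ is not sharp, and $f_n^*$ comes from a minimax argument rather than an algorithm.

The proof splits the difference between $f$ and $g\in\mathcal F$ at a relative size $t$. The part above $t$ is handled by the given inequality. The part below $t$ may be large in total variation, and may erase the features on which the given estimator relies. The key step, Lemma 3, shows that the information so erased from $m$ observations is at most of order $mt$ times the current total variation error. Recovering one unit of information adds an error of order $1/(nt)$ at this scale, so $t$ cancels.

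Section 2 collects properties of metric divergences. Section 3 proves (3) and shows that the order of its remainder cannot be improved in general. Section 4 determines when the averaging in (3) is needed, and which criteria can replace total variation as the starting point.

## 2 Metric divergence criteria

Let $D$ be a metric divergence. By symmetry we may assume $\phi(x)=x\phi(1/x)$. By finiteness we may normalize so that $\phi(0)=1$.

**(i)** The *profile* of $D$ is $\omega(u)=\frac{1-u}2\,\phi\big(\frac{1+u}{1-u}\big)$, extended continuously to $[0,1]$. It is convex, positive for $u>0$, and satisfies $\omega(0)=0$ and $\omega(1)=1$. We have

$$D(f,g)=\int(f+g)\,\omega\Big(\frac{|f-g|}{f+g}\Big)\le V(f,g)\le2.\tag{4}$$

**(ii)** There is a constant $A\ge1$ for which the *weak triangle inequality* and the *doubling property* hold:

$$D(f,g)\le A[D(f,h)+D(h,g)],\qquad \omega(u)\le A\,\omega(u/2).\tag{5}$$

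The first follows from the triangle inequality for $D^\pi$. For the second, apply that inequality to the two-cell distributions $\frac12(1\pm u,1\mp u)$ and their midpoint. This gives $\omega(u)\le2^{1/\pi}\omega(2u/3)$ for $u\le1/2$, which we use twice. For $u>1/2$, the ratio $\omega(u)/\omega(u/2)$ is at most $1/\omega(1/4)$.

**(iii)** We use the *elementary divergences*

$$S_t(f,g)=\int\big(|f-g|-t(f+g)\big)_+,\qquad U_t(f,g)=\int_0^tS_s(f,g)\,ds.\tag{6}$$

Both are symmetric and convex. For $s,t\in[0,1]$,

$$S_{s+t}(f,g)\le2[S_s(f,h)+S_t(h,g)],\qquad U_t(f,g)\le4[U_t(f,h)+U_t(h,g)].\tag{7}$$

Indeed, where $f\ge g$,

$$f-g-(s+t)(f+g)\le(1-t)[f-h-s(f+h)]+(1+s)[h-g-t(h+g)],$$

and the other case is symmetric. The second inequality in (7) follows from $U_t\le2\int_0^tS_{2s}\,ds$.

The unnormalized profile of $U_t$ lies between $\frac12u\min(u,t)$ and $u\min(u,t)$, and is at most $u^2/2$. The profile $1-\sqrt{1-u^2}$ of $H^2$ lies between $u^2/2$ and $u^2$. Thus, for $0<s\le t\le1$,

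$$sS_s\le U_t\le tV,\qquad \tfrac t2H^2\le U_t\le H^2\le K,\qquad S_t\le D/\omega(t).\tag{8}$$

Considering separately $g\le2f$ and $g>2f$ shows that $\min(t,|f-g|/f)\le\min(t,3|f-g|/(f+g))$. Hence

$$\int|f-g|\min\Big(t,\frac{|f-g|}f\Big)\le6\,U_t(f,g).\tag{9}$$

**(iv)** By convexity there is an *integral representation* $\omega(u/2)=\int(u-s)_+\,\nu(ds)$ for $u\in[0,1]$, where $\nu$ is a measure on $[0,1)$ of mass at most one (cf. Liese and Vajda (2006)). It gives

$$D\le A\int S_s\,\nu(ds),\qquad \int S_{s/45}\,\nu(ds)\le A^6D.\tag{10}$$

To check the second inequality, consider $\int(u-s/45)_+\,\nu(ds)$. For $u\le1/45$ it equals $\omega(45u/2)/45\le A^5\omega(u)$. For $u>1/45$ it is at most $1\le A^6\omega(u)$.

**Example 2.** Total variation has $\omega(u)=u$. The Hellinger, Le Cam and Jensen–Shannon divergences have $\omega(u)\asymp u^2$. The Matusita divergences $\int|f^a-g^a|^{1/a}$, $0<a\le1$, have $\omega(u)\asymp u^{1/a}$.

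The following truncation plays the same role as in the Marcinkiewicz interpolation theorem.

**Lemma 1.** For densities $f,g$ and $0<t\le1/2$ there is a density $h$, called the truncation at level $t$, such that

$$|h-f|\le\min(tf,|g-f|),\qquad V(h,g)\le3S_{t/3}(f,g).\tag{11}$$

**Proof.** Put $p_\pm=\min((g-f)_\pm,tf)$. Scale down the one with the larger integral until the two integrals agree, and set $h=f+p_+-p_-$. The two integrals $\int((g-f)_\pm-p_\pm)$ are then equal and sum to $V(h,g)$. Using the unscaled one gives $V(h,g)\le2\int(|g-f|-tf)_+$. The bound follows because $2f\ge f+g-|f-g|$. ∎

## 3 Extension of the inequality

We allow the remainder to depend on the approximating density, so that penalized and adaptive inequalities are covered. Given finite numbers $\varepsilon_j(g)\ge0$ for $j\ge1$, put $\varepsilon_0(g)=2$ and

$$\bar\varepsilon_n(g)=\frac1n\sum_{j=0}^{n-1}\varepsilon_j(g).$$

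**Theorem 1.** Let $D$ be a metric divergence, $\mathcal F$ any nonempty class of densities, $\alpha\ge1$ and $n\ge1$. Suppose that estimators $f_j$, $1\le j<n$, satisfy one of the following conditions.

**(a)** $E_fV(f_j,f)\le\alpha V(f,g)+\varepsilon_j(g)$ for all $j$, all $f$ and all $g\in\mathcal F$.

**(b)** $E_fH^2(f_j,f)\le\alpha V(f,g)+\varepsilon_j(g)$ for all $j$, all $f$ and all $g\in\mathcal F$, and $D\le cH^2$ for some constant $c$.

Then there is an estimator $f_n^*$ such that

$$E_fD(f_n^*,f)\le C_\phi\inf_{g\in\mathcal F}\big[\alpha D(f,g)+\bar\varepsilon_n(g)\big]\quad\text{for all }f,\tag{12}$$

where $C_\phi$ depends only on the divergence.

By Theorem A1 in the Appendix, it suffices to bound Bayes risks under finite priors. So let $\theta$ be a random element of a finite set $\Theta$ indexing pairs $(f_\theta,g_\theta)$ with $g_\theta\in\mathcal F$. In Bayesian arguments we omit the subscript $\theta$, and $E$ includes averaging over $\theta$. We write $I$ for mutual information and $\operatorname{Ent}$ for Shannon entropy.

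The first auxiliary result is a conditional form of the usual bound for averaged Bayes predictors (cf. Yang and Barron (1999)).

**Lemma 2.** Let $Z$ be any data and $\sigma$ a finite-valued random variable. Given $(\theta,Z,\sigma)$, let $X_1',\dots,X_N'$ be i.i.d. with density $f$. Let $J$ be independent of all these and uniform on $\{0,\dots,N-1\}$. Put

$$\bar f=E[f\mid Z,J,X_1',\dots,X_J'],\qquad \bar f_\sigma=E[f\mid\sigma,Z,J,X_1',\dots,X_J'].$$

Then, for every φ-divergence $D_0$ and every density $G$ determined by $(Z,\sigma)$,

$$EK(\bar f_\sigma,\bar f)\le\frac{I(\sigma;\theta\mid Z)}N,\qquad ED_0(\bar f_\sigma,G)\le ED_0(f,G).\tag{13}$$

**Proof.** The chain rule gives $N\,EK(\bar f_\sigma,\bar f)=I(\sigma;X_1',\dots,X_N'\mid Z)$. By data processing this is at most $I(\sigma;\theta\mid Z)$. The second assertion is Jensen's inequality. ∎

The next lemma bounds the side information needed to make a sample from $f$ as useful as a sample from a nearby density $h$. The bound vanishes with the error of a preliminary guess $q$ of $h$, even if $f$ and $h$ remain apart.

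**Lemma 3.** Let $0<t\le1/4$ and $m>0$, and let $q$ be a fixed density. Let $h=h_\theta$ be densities with $|f-h|\le th/2$. Given $\theta$, let $Z$ be a Poisson process with intensity $mf$. Then there is a $\Theta$-valued variable $\theta'$, jointly distributed with $(\theta,Z)$, such that

$$I(\theta';\theta\mid Z)\le132\,m\,EU_t(h,q)\tag{14}$$

and, for every estimator $T$ based on a Poisson process with intensity $mh/3$,

$$EU_t(h_{\theta'},h)\le8\,EU_t(T,h).\tag{15}$$

**Proof.** *Step 1: decomposition of $f$.* Define

$$p=\min\{(f-(1-t)q)_+,\,2tq\},\qquad a=\frac{f-p}{1-t},\qquad e=2t\min(a,q).$$

Inspecting the cases $f<(1-t)q$, $|f-q|\le tq$ and $f>(1+t)q$ gives

$$p\le e,\qquad (1-t)|a-q|=(|f-q|-tq)_+.$$

The first relation implies $|f-a|\le ta$, and therefore $h\le2a$ and $|a-h|\le2ta$. Moreover,

$$|f-q|-tq\le|h-q|+\tfrac t2h-tq\le\tfrac32|h-q|-\tfrac t4(h+q).$$

The second relation thus gives $|a-q|\le2\big(|h-q|-\frac t6(h+q)\big)_+$, and in particular $|a-h|\le3|h-q|$. Using (8) and (9), we obtain

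$$2t\int|a-q|\le24\,U_t(h,q),\tag{16}$$

$$\int\frac{(a-h)^2}a\le18\int|h-q|\min\Big(t,\frac{|h-q|}h\Big)\le108\,U_t(h,q).\tag{17}$$

*Step 2: construction of $\theta'$.* Given $\theta$, take independent Poisson processes $\Pi$ and $\Gamma^+$ with intensities $m(1-t)a$ and $me$. Thin them independently:

- obtain $Y$ from $\Pi$ by retaining each point with probability $h/(2a)$;
- obtain $\Gamma$ from $\Gamma^+$ by retaining each point with probability $p/e$.

The superposition $\Pi+\Gamma$ has intensity $mf$, and we take it as $Z$. The process $Y$ has intensity $m(1-t)h/2$.

Put $W=(\Pi,Y,\Gamma^+)$. Draw $\theta'$ from the posterior of $\theta$ given $W$, using fresh randomness. Then $(\theta',W)$ and $(\theta,W)$ have the same law.

Since $(1-t)/2\ge1/3$, we can compute $T$ from $Y$ after a further thinning at a constant rate. Hence $EU_t(T,h_{\theta'})=EU_t(T,h)$, and (7) gives (15).

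*Step 3: prediction of $\theta'$ from $Z$.* For $\vartheta\in\Theta$ put $c_\vartheta=2tm\int(a_\vartheta-q)_+$. Define a probability distribution on $\Theta$ by

$$Q(\vartheta\mid Z)\ \propto\ P(\theta=\vartheta)\exp\Big\{-m(1-t)\int a_\vartheta-c_\vartheta\Big\}\prod_{x\in Z}a_\vartheta(x).$$

The term $\vartheta=\theta$ is almost surely positive, so $Q$ is well defined. Write $P(\vartheta\mid\Pi)$ for the posterior given $\Pi$. Since $q>0$ at the points of $\Gamma$,

$$Q(\vartheta\mid Z)=\frac1R\,P(\vartheta\mid\Pi)\exp(-c_\vartheta)\prod_{x\in\Gamma}\frac{a_\vartheta(x)}{q(x)},$$

where $R$ is the normalizing sum.

Given $(\theta,\Pi)$, the last product has expectation $\exp\{m\int p\,(a_\vartheta/q-1)\}$. This is at most $\exp(c_\vartheta)$, because $p\le2tq$. Hence $ER\le1$ and $E\ln R\le0$.

We have $\Gamma\subset\Gamma^+$ and $\ln(2tq/e_\vartheta)=\max\{0,\ln(q/a_\vartheta)\}$. Therefore

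$$-\ln Q(\theta'\mid Z)\le-\ln P(\theta'\mid\Pi)+c_{\theta'}+\sum_{x\in\Gamma^+}\ln\frac{2tq(x)}{e_{\theta'}(x)}+\ln R.$$

The first three terms on the right depend only on $(\theta',W)$. Their expectations are thus unchanged when $\theta'$ is replaced by $\theta$, which yields

$$\operatorname{Ent}(\theta'\mid Z)\le\operatorname{Ent}(\theta\mid\Pi)+Ec_\theta+mE\int e\ln\frac{2tq}e.$$

On the other hand, $\operatorname{Ent}(\theta'\mid\theta,Z)\ge\operatorname{Ent}(\theta'\mid\theta,Z,W)=\operatorname{Ent}(\theta\mid W)$. Subtracting, we get

$$I(\theta';\theta\mid Z)\le I(\theta;Y,\Gamma^+\mid\Pi)+Ec_\theta+mE\int e\ln\frac{2tq}e.\tag{18}$$

*Step 4: the remaining information.* The first term on the right of (18) is at most the expected information divergence of the law of $(Y,\Gamma^+)$ given $(\theta,\Pi)$ from any reference law depending on $\Pi$ alone. As the reference, thin $\Pi$ by fair coins and take an independent Poisson process with intensity $2tmq$.

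A coin with success probability $(1+z)/2$ has divergence at most $z^2$ from a fair coin. Together with the formula for the divergence between Poisson processes, this gives

$$I(\theta;Y,\Gamma^+\mid\Pi)\le mE\int\frac{(a-h)^2}a+mE\int\Big(e\ln\frac e{2tq}-e+2tq\Big).$$

On substitution in (18), the logarithmic integrals, which are finite, cancel. Since $2tq-e=2t(q-a)_+$, what remains is

$$I(\theta';\theta\mid Z)\le mE\int\frac{(a-h)^2}a+2tm\,E\int|a-q|.$$

Now (16) and (17) give (14). ∎

**Proof of Theorem 1.** Let $Z$ be a Poisson process with intensity $nf/4$, and let $N=\lceil n/2\rceil$. We bound the Bayes risk of the estimator $\bar f$ of Lemma 2. The objects introduced below serve only the analysis, and $\bar f$ does not depend on them. The letter $C$ denotes absolute constants.

*Step 1: the given estimators.* Fix $0<t\le1/4$, and let $h$ be the truncation at level $t/3$. Then $|f-h|\le th/2$ and

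$$\eta:=EV(h,g)\le3ES_{t/9}(f,g).\tag{19}$$

Put $\lambda=t$ in case (a) and $\lambda=1$ in case (b). Let $f_0$ be any fixed density. By (8), for $0\le j<n$, the estimator $f_j$ applied to a sample from $h$ satisfies

$$EU_t(f_j,h)\le\lambda[\alpha\eta+E\varepsilon_j(g)].$$

Let $b_j=\min\{E\varepsilon_i(g):i\le\min(j,n-1)\}$, and let $b(x)$ be the mean of $b_j$ when $j$ is Poisson with mean $x$. Both are nonincreasing. Order the points of a Poisson sample at random and apply the estimator attaining the minimum. At intensity $xh$, this gives an estimator $T$ with $EU_t(T,h)\le\lambda[\alpha\eta+b(x)]$. Furthermore,

$$\int_0^nb(x)\,dx=\sum_{j\ge0}b_j\,P(\mathrm{Poisson}(n)>j)\le\sum_{j<n}b_j\le nE\bar\varepsilon_n(g),\tag{20}$$

because the probabilities in the sum are at most one and add up to $n$.

*Step 2: iteration.* Put $\rho=\alpha\eta+E\bar\varepsilon_n(g)>0$. Let $m_i=2^{i-k}n/8$ for $1\le i\le k$, with $k$ so large that $m_1\le\lambda n\rho$, and let $m_0=m_1$. Split $Z$ at random into conditionally independent processes $Z_0,\dots,Z_k$ with intensities $m_if$. Recording the split does not change the posterior of $\theta$, so we include it in $Z$.

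Construct $\theta_1,\dots,\theta_k$ successively. At stage $i$, apply Lemma 3 to $Z_i$ under the conditional prior given $\theta_1,\dots,\theta_{i-1}$, with $q=h_{\theta_{i-1}}$. At the first stage take $q=f_0$. Each $\theta_i$ is generated from $(\theta,Z_i,\theta_1,\dots,\theta_{i-1})$ with fresh randomness.

Write $u_i=EU_t(h_{\theta_i},h)$ and $u_0=EU_t(f_0,h)\le1$. By (15), $u_i\le8\lambda[\alpha\eta+b(m_i/3)]$ for $i\ge1$. Since $m_ib(m_i/3)\le6\int_{m_i/6}^{m_i/3}b$, inequality (20) gives

$$\sum_{i=1}^km_iu_i\le48\,\lambda n\rho.$$

Let $\sigma=(\theta_1,\dots,\theta_k)$. The chain rule and (14) give

$$I(\sigma;\theta\mid Z)\le\sum_{i=1}^kI(\theta_i;\theta\mid Z_i,\theta_1,\dots,\theta_{i-1})\le132\sum_{i=1}^km_iu_{i-1}\le C\lambda n\rho.$$

In the first inequality we dropped the other parts of $Z$ from the conditioning. This can only increase the entropy of $\theta_i$, and by construction it leaves that entropy unchanged when $\theta$ is also given.

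Put $G=h_{\theta_k}$. Since $m_k=n/8$, the last two displays and (13) give

$$EU_t(G,h)\le C\lambda\rho,\qquad EK(\bar f_\sigma,\bar f)\le C\lambda\rho.\tag{21}$$

*Step 3: case (a).* We have $S_t(f,h)=0$, so (7) and (8) give $S_{2t}(f,G)\le2U_t(h,G)/t$. Applying (7) twice more, and then (13) and (21), we obtain

$$ES_{5t}(f,\bar f)\le8ES_{2t}(f,G)+\frac2tEK(\bar f_\sigma,\bar f)\le C\rho,$$

because $\lambda=t$. With $s=5t$, relation (19) turns this into

$$ES_s(f,\bar f)\le C\big[\alpha ES_{s/45}(f,g)+E\bar\varepsilon_n(g)\big].$$

This holds for the same $\bar f$ and all $0<s\le1$, and by monotone convergence also for $s=0$. Integrating against $\nu$ and using (10) gives

$$ED(f,\bar f)\le C_\phi E[\alpha D(f,g)+\bar\varepsilon_n(g)].\tag{22}$$

*Step 4: case (b).* Take $t=1/4$. By (4), (5), (8) and (13),

$$ED(f,\bar f)\le2A^2ED(f,G)+Ac\,EK(\bar f_\sigma,\bar f),$$

$$D(f,G)\le A^2\big[D(f,g)+V(g,h)+8c\,U_t(h,G)\big].$$

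Also $\eta\le3ED(f,g)/\omega(1/36)$ by (8) and (19). Thus (21) again gives (22).

*Step 5: fixed sample size.* The number of points of $Z$ is independent of $\theta$, and is at most $n/2$ with probability at least $1/2$. Conditionally on this event, $\bar f$ is a randomized estimator using at most $n$ i.i.d. observations. Its Bayes risk is at most twice the bound (22). Theorem A1 completes the proof. ∎

Averaging preserves polynomial rates, and $H^2\le V$. This gives the following answer to the question about rates.

**Corollary 1.** Let $0<\gamma<1$. If a class satisfies (2) for $V$ with a fixed factor and remainder $O(n^{-\gamma})$, then it does so, with another fixed factor, for every metric divergence. If it satisfies such an inequality for $H^2$, then it does so for every metric divergence bounded by a multiple of $H^2$.

**Example 3.** Suppose that the Yatracos sets $\{g>g'\}$ of $\mathcal F$ have Vapnik–Chervonenkis dimension $v\ge1$. Devroye and Lugosi (2001) proved (2) for $V$ with factor 3 and remainder $O(\sqrt{v/n})$. Theorem 1 gives this order of remainder for every metric divergence. In the same way it extends the inequality of Ashtiani et al. (2020) for mixtures of $k$ Gaussians, whose remainder is $\sqrt{kd^2/n}$ up to logarithmic factors.

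Particular classes may admit faster remainders for particular divergences. The next example shows that no faster order follows from the total variation inequality alone.

**Example 4.** Let $B_0,B_1,\dots$ be a partition of $\mathbb R^d$ into unit cubes. Let $\mathcal F$ consist of the densities $\sum p_i\mathbf 1_{B_i}$ with $\sum\sqrt{p_i}\le2$. Under $g\in\mathcal F$, the histogram has expected total variation error at most $\sum\sqrt{p_i/n}\le2/\sqrt n$. A maximal coupling of samples from $f$ and $g$ then gives (2) for $V$, with factor 2 and remainder $2/\sqrt n$.

For $n\ge2$ put $k=\lceil\sqrt n\rceil$. Let $g_\tau\in\mathcal F$ give mass $1-1/k$ to $B_0$, and mass $k^{-2}$ to one cube in each of $k$ disjoint pairs, as specified by uniform random signs $\tau$. Obtain $\tau'$ by reversing the signs of the pairs containing no observation.

The vectors $\tau$ and $\tau'$ have the same conditional law given the data. Each pair is empty with probability at least $1/4$. Hence, for every metric divergence and every estimator,

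$$ED(f_n,g_\tau)\ge\frac{ED(g_\tau,g_{\tau'})}{2A}\ge\frac1{4A\lceil\sqrt n\rceil}.$$

## 4 Limits of the extension

Theorem 1 uses the initial inequality at all smaller sample sizes. We now determine when a single sample size is enough.

**Theorem 2.** For a metric divergence $D$ with profile $\omega$, the following are equivalent.

**(a)** There is $B\ge1$ such that $\omega(s)/s^2\le B\,\omega(u)/u^2$ whenever $0<u\le s\le1$.

**(b)** There is an integer $C$ with the following property for all $\mathcal F$, $n\ge1$, $\alpha\ge1$ and $\varepsilon>0$. If (2) holds for $V$ with $n$ observations, factor $\alpha$ and remainder $\varepsilon$, then it holds for $D$ with $Cn$ observations, factor $C\alpha$ and remainder $C\varepsilon$.

Under (a), $3n$ observations suffice.

**Proof.** *(a) implies (b).* Fix a finite prior and $0<t\le1/2$. Let $h$ be the truncation at level $t$, and put $v=(h-f)/f$. Then $|v|\le1/2$ and $\int fv=0$. By (8), (9) and (11),

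$$\int fv^2\le6U_t(f,g),\qquad tV(h,g)\le9U_t(f,g).$$

Let $Z$ consist of $n$ independent pairs of observations. From each pair $(X,X')$ retain $X$ with probability $\frac12[1+v(X)-v(X')]$, and retain $X'$ otherwise. The retained points are i.i.d. with density $h$. (A similar thinning is used by Dwivedi et al. (2019).)

Let $\sigma$ record these choices, and let $G$ be the given estimator computed from the retained points. Comparison with fair coins gives $I(\sigma;\theta\mid Z)\le2nE\int fv^2$. Apply Lemma 2 with $N=n$. By (7), (8), (13) and $U_t(f,h)\le\frac12\int fv^2$,

$$EU_t(f,\bar f)\le128\,EU_t(h,G)+72\,E\!\int fv^2\le1584\,\alpha EU_t(f,g)+128\,t\varepsilon.\tag{23}$$

The estimator $\bar f$ uses at most $3n$ observations and does not depend on $t$.

Put $\kappa(u)=\omega(u)/u$, which is nondecreasing, and

$$\hat\kappa(s)=B\inf_{0<u\le1}\kappa(u)(1+s/u).$$

This function is concave and nondecreasing. By (a), $\kappa\le\hat\kappa\le2B\kappa$ on $(0,1]$. Concavity gives a representation

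$$\hat\kappa(\min(s,1/2))=\int_{[0,1/2]}\min(1,s/t)\,\nu_1(dt),$$

where $\nu_1$ has mass at most $2B$. Hence $D$ and $\int t^{-1}U_t\,\nu_1(dt)$ bound each other up to constants, with $t^{-1}U_t$ interpreted at $t=0$ as its limit $V$. Divide (23) by $t$, integrate, and apply Theorem A1.

*(b) implies (a).* Suppose that (b) holds and (a) fails. Put $L=128AC$. Choose $u<s$ for which

$$B:=\frac{\omega(s)/s^2}{\omega(u)/u^2}$$

exceeds $20000\,CL$. Set $\varepsilon=\omega(u)$ and $w=L\varepsilon/\omega(s)$. Then $ws^2=Lu^2/B$, so $w\le1/2$.

For large $k$, the Varshamov–Gilbert bound gives a set $\Sigma\subset\{\pm1\}^k$ of at least $\exp(k/8)$ vectors at mutual Hamming distance at least $k/4$. Divide a unit cube into $k$ pairs of equal cells, and let $\zeta_\tau$ equal $\tau_i$ and $-\tau_i$ on the two cells of pair $i$.

For $\tau\in\Sigma$, define a density $g_\tau$ on three disjoint unit cubes by the values

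$$\tfrac12(1+u\zeta_\tau),\qquad w(1+s\zeta_\tau),\qquad \tfrac12-w.$$

Let $\mathcal F=\{g_\tau\}$ and $n=\lceil1024k/u^2\rceil$. Distinct members of $\mathcal F$ are at total variation distance at least $u/4$.

By Theorem 6.3 of Devroye and Lugosi (2001), the minimum distance estimate $\hat g\in\mathcal F$ satisfies $V(\hat g,f)\le3V(f,\mathcal F)+4\Delta$. Here $\Delta$ is the largest empirical deviation over the at most $4^k$ Yatracos sets. Hoeffding's inequality gives $P(\Delta>u/32)\le2\cdot4^k\exp(-2k)$.

Suppose that $\Delta\le u/32$. If $\hat g$ is not a nearest member of $\mathcal F$, separation gives $u/4\le4V(f,\mathcal F)+u/8$. In either case, $V(\hat g,f)\le7V(f,\mathcal F)$. Thus, for large $k$, inequality (2) holds for $V$ with factor 7 and remainder $\varepsilon$.

Obtain $f_\tau$ from $g_\tau$ by replacing its values on the first cube by $1/2$. Then

$$D(f_\tau,\mathcal F)\le\varepsilon,\qquad D(f_\tau,f_{\tau'})\ge L\varepsilon/2\quad(\tau\ne\tau').$$

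By (b), some estimator based on $Cn$ observations has risk at most $8C\varepsilon$ at each $f_\tau$. By (5) and Markov's inequality, choosing the $f_\tau$ nearest to this estimator recovers $\tau$ with error probability at most $32AC/L=1/4$.

Each $f_\tau$ has information divergence at most $ws^2$ from the density with constant values $\frac12,w,\frac12-w$. Fano's inequality therefore requires

$$\frac{3k}{32}\le Cnws^2+\ln2\le\frac{1025\,CL}B\,k+\ln2.$$

This is false for large $k$. ∎

**Example 5.** Condition (a) holds for the Hellinger, Le Cam and Jensen–Shannon divergences. It holds for the Matusita divergences exactly when $a\ge1/2$. For $a<1/2$, the average in (3) cannot be replaced by a single remainder $\varepsilon_{\lfloor n/C\rfloor}$.

It remains to compare arbitrary pairs of criteria. Call a class *$D$-estimable* if it satisfies (2) for $D$ with some fixed factor and some remainder tending to zero.

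**Theorem 3.** Let $D$ and $\tilde D$ be metric divergences. Every $D$-estimable class is $\tilde D$-estimable if and only if $\tilde D\le cD$ for some constant $c$.

**Proof.** Let $\omega$ and $\tilde\omega$ be the profiles, and let $A$ satisfy (5) for both divergences.

*Sufficiency.* Under a finite prior, use the thinning from the proof of Theorem 2 with $t=1/2$. By (8) and (11), $V(h,g)\le3\tilde D(f,g)/\tilde\omega(1/6)$. The given estimator $G$, computed from the retained points, satisfies

$$E\tilde D(G,h)\le c\,ED(G,h)\le c[\alpha EV(h,g)+\varepsilon_n].$$

Hence $E\tilde D(G,f)\le C'[E\tilde D(f,g)+\varepsilon_n]$, with $C'$ independent of $n$ and of the prior.

We have $I(\sigma;\theta\mid Z)\le n\ln2$. Lemma 2 with $N=n^2$, together with Pinsker's inequality $\tilde D\le V\le\sqrt{2K}$, gives

$$E\tilde D(f,\bar f)\le2A^2E\tilde D(f,G)+A\sqrt{2/n}.$$

Theorem A1 gives a fixed factor and a vanishing remainder at the sample sizes $2n+n^2$. At other sample sizes, discard the surplus observations.

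*Necessity.* If no $c$ exists, choose $u_j$ with $\tilde\omega(u_j)/\omega(u_j)\to\infty$. Following a device of Ben-David et al. (2023), we give each density a small component that identifies it.

Consider the countably many labels $\ell=(j,k,\tau)$ with $\tau\in\{\pm1\}^k$, and take disjoint unit cubes $B_0$ and $B_\ell$. With $\zeta_\tau$ defined on $B_0$ as above, put

$$p_\ell=(1+u_j\zeta_\tau)\mathbf 1_{B_0},\qquad w_\ell=\omega(u_j),\qquad g_\ell=(1-w_\ell)p_\ell+w_\ell\mathbf 1_{B_\ell}.$$

Let $\mathcal F=\{g_\ell\}$. By (4) and (5), $D(g_\ell,\mathbf 1_{B_0})\le4Aw_\ell$.

We first show that $\mathcal F$ is $D$-estimable. Let $\mu$ and $\mu_n$ be the true and empirical measures. Call $\ell$ eligible if $\mu_n(B_\ell)\ge w_\ell/2$. Output an eligible $g_\ell$ of largest weight, or $\mathbf 1_{B_0}$, with weight zero, if there is none. The deviation $\Delta=\sup_\ell|\mu_n(B_\ell)-\mu(B_\ell)|$ satisfies $E\Delta^2\le1/n$.

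Fix $\ell$, and suppose that the output differs from $g_\ell$ and has weight $w'$. There are two cases.

- If $w'\ge w_\ell$, the cube of the output has $g_\ell$-mass zero and $\mu$-mass at least $w'/2-\Delta$. Hence $w'\le2D(f,g_\ell)+2\Delta$.
- If $w'<w_\ell$, then $\ell$ is not eligible. Thus either $w_\ell\le4\Delta$ or $\mu(B_\ell)\le3w_\ell/4$. In the latter case, Jensen's inequality on $B_\ell$ gives $D(f,g_\ell)\ge w_\ell\,\omega(1/7)$.

In both cases, $\max(w',w_\ell)$ is at most a constant times $D(f,g_\ell)+\Delta$. By (5), so is the error of the output. Hence (2) holds for $D$ with remainder $O(n^{-1/2})$.

Now suppose that (2) holds for $\tilde D$ with factor $\alpha$ and $\varepsilon_n\to0$. Take $f=p_\ell$ with $k=2n$ and uniform random $\tau$, so that $\tilde D(f,\mathcal F)\le2\omega(u_j)$. At least half of the pairs of cells contain no observation. Reversing their signs as in Example 4 shows that the Bayes risk is at least $\tilde\omega(u_j)/(2A)$. Therefore

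$$\tilde\omega(u_j)\le2A[2\alpha\,\omega(u_j)+\varepsilon_n].$$

Letting first $n\to\infty$ and then $j\to\infty$ gives a contradiction. ∎

**Corollary 2.** Up to equivalence within constant factors, total variation is the only metric divergence whose estimable classes are estimable for all metric divergences.

**Proof.** Apply Theorem 3 with $\tilde D=V$, and use (4). ∎

## 5 Appendix

The set of densities is not compact, so the passage from Bayes bounds to a single estimator needs an argument. Ours loses a constant factor. A related loss occurs in the compactness theorem of Asilis et al. (2024) for transductive learning.

**Theorem A1.** Let $D$ be a metric divergence, and let $r(f,g)=\beta D(f,g)+\varepsilon(g)$, where $\beta\ge0$ and $\varepsilon_*=\inf_{g\in\mathcal F}\varepsilon(g)>0$. Suppose that, for every finite prior on pairs $(f,g)$ with $g\in\mathcal F$, some randomized estimator based on $n$ observations has Bayes $D$-risk at most $Er(f,g)$. Then a single estimator satisfies

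$$E_fD(f_n^*,f)\le3A\,r(f,g)\quad\text{for all }f\text{ and all }g\in\mathcal F.$$

**Proof.** Let $q_1,q_2,\dots$ be $L_1$-dense in the set of densities. Let $\Xi$ consist of the sequences $\xi_j\in L_\infty(\mathbb R^{dn})$ satisfying, almost everywhere,

$$0\le\xi_j\le2,\qquad D(q_i,q_j)\le A(\xi_i+\xi_j)\quad\text{for all }i,j.$$

This set is convex and compact in the product of the weak-star topologies. By (5), each randomized estimator $T$ defines an element of $\Xi$ through $\xi_j(x)=E[D(T,q_j)\mid x]$.

Consider the closed constraints

$$\int\xi_j\,q_j^{\otimes n}\le r(q_j,g),\qquad j\ge1,\ g\in\mathcal F.\tag{24}$$

If finitely many of them were incompatible, the separating hyperplane theorem would give a convex combination of them violated by every $\xi\in\Xi$. Its weights would form a finite prior contradicting the hypothesis. By compactness, some $\xi\in\Xi$ therefore satisfies all of (24).

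Let $f_n^*=q_i$, where $i$ is the first index with $\xi_i\le\inf_j\xi_j+\varepsilon_*$ at the observed sample. This is a measurable estimator. For every $j$ we have $D(f_n^*,q_j)\le A(2\xi_j+\varepsilon_*)$ almost everywhere. Together with (24), this proves the assertion for $f=q_j$.

Finally, $D$ is bounded and $|D(h,f)^\pi-D(h,f')^\pi|\le V(f,f')^\pi$. Both sides of the asserted inequality are therefore $L_1$-continuous in $f$, and it extends to all densities. ∎
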